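# Gap-Free Bounds for Low-Rank Approximations from One Exchange of Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drineas and Ipsen bounded the low-rank approximation error of a matrix $A$ in Schatten $p$-norms, without a singular value gap, when the projector is computed from another matrix $C$ with any number of columns. We give a short proof that needs only the spectral theorem and the Hölder and Minkowski inequalities for vectors. One exchange of subspaces replaces the perturbation theorems of Weyl and Mirsky, and covers all $2\le p\le\infty$ at once. The resulting rank-$k$ bound is stronger than the original one, and it is attained. We also correct a dimension factor in the original statement.

**Key words.** Low-rank approximation, Schatten norms, orthogonal projectors, trace inequalities.

## 1. Introduction

Many algorithms approximate a matrix $A\in\mathbb R^{m\times n}$ by projecting it onto $k$ dominant left singular vectors of a sketch $C\in\mathbb R^{m\times c}$. Without a singular value gap, these vectors can be far from those of $A$. The approximation error is nevertheless almost optimal whenever $AA^T-CC^T$ is small.

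Drineas, Kannan and Mahoney proved this in the two-norm and the Frobenius norm [4, Theorems 2 and 3]. Drineas and Ipsen extended it to Schatten $p$-norms and added bounds for arbitrary projectors [3, Theorems 3–5]. We regard these three theorems, which are one statement in three norms, as the main theorem of [3]. Its proof [3, Theorems 2.5–2.7] first compares the residuals of $A$ and $C$, and then compares their trailing singular values. The second comparison takes Weyl's theorem for the two-norm, and two applications of Mirsky's theorem for even $p$.

Our aim is a proof of the rank-$k$ bound that needs neither comparison. We exchange the worst directions of the residual for directions orthogonal to the dominant subspace of $A$, and bound the cost of the exchange by a single trace.

*Overview.* We fix notation (Sections 1.1 and 1.2) and state the results (Section 1.3). The complete proof of the main theorem is in Section 2, and examples follow in Section 3. Appendix A covers the other highlighted theorems of [3]. All numbering and corrections refer to the January 2018 arXiv version of [3]; we have not compared it with the journal version.

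### 1.1. Singular values and projectors

A matrix $B$ with $m$ rows has singular values $\sigma_1(B)\ge\dots\ge\sigma_m(B)$, padded with zeros if necessary. Set
$$S_j(B)\equiv\sigma_1(B)^2+\dots+\sigma_j(B)^2 .$$
A symmetric $M\in\mathbb R^{m\times m}$ has eigenvalues $\lambda_1(M)\ge\dots\ge\lambda_m(M)$.

All projectors are orthogonal. If $U_j$ contains the leading $j$ left singular vectors from some SVD of $B$, we call $U_jU_j^T$ a *dominant projector* of $B$, and write $B_j\equiv U_jU_j^TB$ for the truncated SVD. Ties can be broken arbitrarily. For $j\le\operatorname{rank}(B)$, this projector equals $B_jB_j^\dagger$ and its range lies in $\operatorname{range}(B)$.

### 1.2. Schatten $p$-norms

For a vector, $\|\cdot\|_p$ is the usual $p$-norm. For a matrix, it is the $p$-norm of the vector of singular values. Thus $p=2$ gives the Frobenius norm $\|\cdot\|_F$, and $p=\infty$ gives the two-norm.

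We measure the perturbation by
$$E\equiv AA^T-CC^T,\qquad \delta(d)\equiv\min\big\{\|E\|_{p/2},\ d^{1/p}\,\|E\|_p\big\},$$
where $\delta(d)\equiv\|E\|_\infty$ for $p=\infty$.

### 1.3. Highlights of the results

We state the main theorem, explain how it relates to the version printed in [3], and identify the ideas taken from earlier work.

#### 1.3.1. Perturbations with any number of columns

**Theorem 1 (Main theorem).** *Let $A\in\mathbb R^{m\times n}$, $C\in\mathbb R^{m\times c}$, and $2\le p\le\infty$.*

1. *If $P\in\mathbb R^{m\times m}$ is a projector of rank $s$, then*
$$\Big|\,\|(I-P)A\|_p^2-\|(I-P)C\|_p^2\,\Big|\le\delta(m-s).\tag{1.1}$$
2. *If $\operatorname{rank}(C)=c$, then*
$$\|(I-CC^\dagger)A\|_p^2\le\delta(m-c).\tag{1.2}$$
3. *If $1\le k\le\operatorname{rank}(C)$ and $r\equiv\min\{k,m-k\}$, then*
$$\|(I-C_kC_k^\dagger)A\|_p^2\le\|A-A_k\|_p^2+2^{1-2/p}\,\delta(2r).\tag{1.3}$$

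*Proof.* Parts 1 and 2 are proved in Section 2.2, and part 3 in Section 2.3. ∎

Parts 1 and 2 are [3, Theorems 2.5 and 2.6], with $p$ no longer required to be even or infinite. Comparing the two terms of the minimum separately gives
$$2^{1-2/p}\,\delta(2r)\le2\,\delta(d)\qquad\text{for all } d\ge r/2.\tag{1.4}$$
With $d=m-k$, part 3 therefore implies the bound derived in the proof of [3, Theorem 2.7]. With $d=k$, it implies [4, Theorems 2 and 3]. Equality in (1.3) is possible for all $1\le k<m$ and all $2\le p\le\infty$ (Section 3.1).

#### 1.3.2. The dimension factor

The proof of [3, Theorem 2.7] ends with the factor $m-k$. Its statement, like those of [3, Theorems 4 and 5], has $m-c$ instead:
$$\|(I-C_kC_k^\dagger)A\|_p^2\le\|A-A_k\|_p^2+2\,\delta(m-c).\tag{1.5}$$
For finite $p$ this is false in general. If $A=\operatorname{diag}(1,2)$, $C=\operatorname{diag}(2,1)$ and $k=1$, it reads $4\le1$. Theorem 1 is strong enough to recover (1.5) unless $c$ is close to $m$.

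**Theorem 2 (Validity of the factor $m-c$).** *Let $1\le k<c\le m$ and $2\le p<\infty$, and consider matrices $C\in\mathbb R^{m\times c}$ of rank $c$.*

1. *If $\min\{k,m-k\}\le2(m-c)$, then (1.5) holds for all $A$ and $C$.*
2. *If $\min\{k,c-k\}>2(m-c)$, then (1.5) fails for some $A$ and $C$.*

*Proof.* Part 1 is (1.3) combined with (1.4). Part 2 is proved in Section 3.1. ∎

For $c\ge2k$ the two cases are complementary, so (1.5) is valid exactly when $k\le2(m-c)$. For $c<2k$ we do not classify the dimensions between the two cases.

#### 1.3.3. Relation to earlier arguments

The two lemmas in Section 2.1 are classical. The first is Ky Fan's maximum principle [5], and the second is a standard consequence of weak majorization [1, Chapters II and IV]. We include their proofs. The dimension count in Section 2.3 is familiar from the Courant–Fischer theorem, and the eigenvalue differences that appear there form the spectral spread of Knyazev and Argentati [6].

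The closest earlier argument is the basic inequality of empirical risk minimization. Reiß and Wahl use it to obtain the term $\sqrt{2k}\,\|E\|_F$ in the Frobenius norm [8, (2.5) and Proposition 2.2]. Their argument controls the sum of all squared singular values of the residual. The exchange in Section 2.3 extends it to every partial sum, and hence to every $p\ge2$. To our knowledge this step is new, as is (1.3) for $2<p<\infty$. Remark 2.3 compares it with a standard argument from the sketching literature.

## 2. Proof of the main theorem

After two elementary lemmas (Section 2.1), we treat a fixed projector (Section 2.2) and a dominant projector of $C$ (Section 2.3).

### 2.1. Traces, partial sums, and norms

The first lemma bounds traces by partial sums, and the second turns partial sums into norms.

**Lemma 2.1.** *Let $X$ be a projector of rank $j$, and let $M$ be symmetric. Then*
$$\operatorname{tr}(XM)\le\lambda_1(M)+\dots+\lambda_j(M).$$
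*In particular $\|XB\|_F^2\le S_j(B)$, with equality if $X$ is a dominant projector of $B$.*

*Proof.* With orthonormal eigenvectors $v_i$ of $M$, we have $\operatorname{tr}(XM)=\sum_i\lambda_i(M)\|Xv_i\|_2^2$. The weights $\|Xv_i\|_2^2$ lie in $[0,1]$ and add up to $j$, so the sum is largest when the first $j$ weights equal one. For the second claim take $M=BB^T$. ∎

**Lemma 2.2.** *Let $B$ and $B'$ have $m$ rows, let $e\in\mathbb R^m$, and let $2\le p\le\infty$. If*
$$S_j(B)\le S_j(B')+e_1+\dots+e_j,\qquad1\le j\le\operatorname{rank}(B),$$
*then $\|B\|_p^2\le\|B'\|_p^2+\|e\|_{p/2}$.*

*Proof.* We may assume $\rho\equiv\operatorname{rank}(B)>0$. For $p=\infty$ take $j=1$. Otherwise set $q\equiv p/2$ and
$$a_i\equiv\sigma_i(B)^2,\qquad b_i\equiv\sigma_i(B')^2+e_i,\qquad w_i\equiv a_i^{q-1},\qquad1\le i\le\rho,$$
with $w_{\rho+1}\equiv0$. Multiply the $j$th hypothesis by $w_j-w_{j+1}\ge0$, sum over $j$, and apply Hölder's inequality:
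$$\|a\|_q^q=\sum_iw_ia_i\le\sum_iw_ib_i\le\|a\|_q^{q-1}\|b\|_q .$$
Hence $\|B\|_p^2=\|a\|_q\le\|b\|_q\le\|B'\|_p^2+\|e\|_q$. ∎

Finally, let $f\in\mathbb R^d$ consist of $d$ of the $m$ eigenvalues of $E$. Then $\|f\|_{p/2}\le\|E\|_{p/2}$, and the Cauchy–Schwarz inequality gives $\|f\|_{p/2}\le d^{1/p}\|f\|_p\le d^{1/p}\|E\|_p$. Thus
$$\|f\|_{p/2}\le\delta(d).\tag{2.1}$$

### 2.2. Approximation errors for a fixed projector

The first two bounds follow directly from the lemmas.

*Proof of (1.1) and (1.2).* Let $B\equiv(I-P)A$ and $B'\equiv(I-P)C$. Let $X$ be a dominant projector of $B$ of rank $j\le\operatorname{rank}(B)\le m-s$. Since $XP=0$, we have $XB=XA$ and $XB'=XC$. By Lemma 2.1,
$$S_j(B)=\|XA\|_F^2=\|XC\|_F^2+\operatorname{tr}(XE)\le S_j(B')+\sum_{i\le j}\lambda_i(E).$$
Apply Lemma 2.2 with $e=(\lambda_1(E),\dots,\lambda_{m-s}(E),0,\dots,0)$, and then (2.1), to get $\|B\|_p^2\le\|B'\|_p^2+\delta(m-s)$. Interchanging $A$ and $C$ completes (1.1). The choice $P=CC^\dagger$ gives (1.2). ∎

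### 2.3. Approximation errors for a dominant projector of $C$

The rank-$k$ bound needs one more projector. It does not depend on Section 2.2.

*Proof of (1.3).* Let $P\equiv C_kC_k^\dagger$ and $B\equiv(I-P)A$. Let $X$ be a dominant projector of $B$ of rank $j\le\operatorname{rank}(B)\le m-k$.

*1. The exchange.* Since $XP=0$, the sum $P+X$ is a projector of rank $k+j$. Because $\operatorname{rank}(A_k)\le k$, the range of $P+X$ contains a $j$-dimensional subspace orthogonal to $\operatorname{range}(A_k)$. Let $Y$ be the projector onto this subspace. Then $YA_k=0$, and
$$R\equiv P+X-Y$$
is a projector of rank $k$.

*2. The cost of the exchange.* Lemma 2.1 gives
$$\|XA\|_F^2=S_j(B),\qquad\|YA\|_F^2=\|Y(A-A_k)\|_F^2\le S_j(A-A_k).$$
Since $P$ is a dominant projector of $C$, the lemma also gives
$$\operatorname{tr}\big((X-Y)CC^T\big)=\|RC\|_F^2-\|PC\|_F^2\le0 .$$
Therefore
$$S_j(B)-S_j(A-A_k)\le\operatorname{tr}\big((X-Y)AA^T\big)\le\operatorname{tr}\big((X-Y)E\big).$$

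*3. From traces to norms.* The matrix $X-Y=R-P$ is a difference of two projectors of rank $\min\{j,k\}=\min\{j,r\}$. Lemma 2.1, applied to $E$ and to $-E$, bounds the last trace by $e_1+\dots+e_j$, where
$$e_i\equiv\lambda_i(E)-\lambda_{m+1-i}(E)\quad\text{for }i\le r,\qquad e_i\equiv0\quad\text{for }i>r.$$
Lemma 2.2 now yields $\|B\|_p^2\le\|A-A_k\|_p^2+\|e\|_{p/2}$.

As $2r\le m$, the $2r$ eigenvalues that occur in $e$ have distinct indices. Hölder's inequality $|x-y|\le2^{1-2/p}\|(x,y)\|_{p/2}$ and (2.1) give $\|e\|_{p/2}\le2^{1-2/p}\delta(2r)$. ∎

**Remark 2.3 (Comparison with the transfer of minimizers).** The proof in [3] can also be shortened by the standard argument of [2, Lemma 3]. With $P=C_kC_k^\dagger$ and a rank-$k$ dominant projector $P_A$ of $A$,
$$\|(I-P)A\|_p^2\le\|(I-P)C\|_p^2+\delta(m-k)\le\|(I-P_A)C\|_p^2+\delta(m-k)\le\|A-A_k\|_p^2+2\delta(m-k).$$
For $p=\infty$, this chain also covers best rank-$k$ approximations $C_k$ that are not truncated SVDs, because they satisfy $\|(I-P)C\|_\infty\le\|C-C_k\|_\infty\le\|(I-P_A)C\|_\infty$.

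However, the chain uses (1.1) twice, and it relies on the optimality of the truncated SVD in Schatten norms [7]. It also stops at the factor $m-k$, so it does not give (1.5) for finite $p$. Section 2.3 needs neither ingredient. In fact it uses nothing about $A_k$ except $\operatorname{rank}(A_k)\le k$, so for $C=A$ it proves the optimality of the truncated SVD for $p\ge2$.

## 3. Tightness of the bounds

Diagonal examples show that (1.3) is attained and that (1.5) can fail (Section 3.1). They also account for the remaining differences between Theorem 1 and the wording of [3] (Section 3.2).

### 3.1. The constant and the dimension factor

Let $1\le k<c\le m$, $t\equiv\min\{k,c-k\}$, and $0<\eta\le1$. Choose diagonal $A,C\in\mathbb R^{m\times c}$ with
$$\begin{aligned}
CC^T&=\operatorname{diag}(I_t,\ I_{k-t},\ I_t,\ \eta I_{c-k-t},\ 0_{m-c}),\\
AA^T&=\operatorname{diag}(0_t,\ I_{k-t},\ 2I_t,\ \eta I_{c-k-t},\ 0_{m-c}),
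\end{aligned}$$
and let $C_k$ retain the first $k$ diagonal elements of $C$. The nonzero eigenvalues of $E$ are $1$ and $-1$, each with multiplicity $t$.

*Equality in (1.3).* Take $c=k+r$. Then $t=r$, the block with $\eta$ is absent, and $A=A_k$. Both terms in $\delta(2r)$ equal $(2r)^{2/p}$, and both sides of (1.3) equal $2r^{2/p}$. So the constant cannot be reduced in either term of the minimum.

*Proof of Theorem 2, part 2.* If $t>2(m-c)$, then
$$\|(I-C_kC_k^\dagger)A\|_p^2\ge2t^{2/p}>2\big(2t(m-c)\big)^{1/p}\ge2\delta(m-c).$$
The two middle terms do not depend on $\eta$, while $\|A-A_k\|_p^2=\eta\,(c-k-t)^{2/p}$. Hence (1.5) fails for small $\eta$. ∎

### 3.2. The norm indices

Let $u_1,u_2,u_3$ be the columns of $I_3$.

*The restriction $p\ge2$ is necessary.* Take $C=u_1$, $A=(u_1\ \ u_2)$ and $P=u_3u_3^T$. For $1\le p<2$, the left side of (1.1) is $2^{2/p}-1>1$, and the right side is $1$.

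*The subscripts on the left must be $p$.* The left sides of [3, (1.11) and (1.12)] carry the subscript $p/2$. These are misprints, since [3, Theorems 2.6 and 2.7] have $p$. With $p/2$, both inequalities would assert $2^{4/p}\le2^{2/p}$: the first for $A=I_3$ and $C=u_1$, the second for $A=C=I_3$ and $k=1$.

## Appendix A. Additive perturbations and subspace angles

For completeness we prove the other three highlighted theorems of [3], for $1\le p\le\infty$. The arguments are essentially those of [3], without the CS decomposition. They use the triangle inequality and the bound $\|FBG\|_p\le\|F\|_\infty\|B\|_p\|G\|_\infty$ [1, Chapter IV].

**Theorem A.1 ([3, Theorem 1]).** *Let $Z,\widehat Z\in\mathbb R^{m\times\ell}$ with $Z^TZ=I$. Set $P\equiv ZZ^T$, $\widehat P\equiv\widehat Z\widehat Z^\dagger$, and $\epsilon\equiv\|\widehat Z^\dagger\|_\infty\|Z-\widehat Z\|_\infty$. If $\operatorname{rank}(\widehat Z)=\ell$, then*
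$$\Big|\,\|(I-\widehat P)A\|_p-\|(I-P)A\|_p\,\Big|\le\epsilon\,\|A\|_p .$$
*If $\|Z-\widehat Z\|_\infty\le1/2$, then $\operatorname{rank}(\widehat Z)=\ell$ and $\epsilon\le2\|Z-\widehat Z\|_\infty$.*

*Proof.* Write $\widehat P=WW^T$ with $W^TW=I_\ell$, and let $N\equiv Z^TW$. Since $N$ is square, the matrices $W^T(I-P)W=I-N^TN$ and $Z^T(I-\widehat P)Z=I-NN^T$ have the same eigenvalues. Hence
$$\|P(I-\widehat P)\|_\infty=\|(I-P)\widehat P\|_\infty=\|(I-P)(\widehat Z-Z)\widehat Z^\dagger\|_\infty\le\epsilon .$$
The two terms in $(P-\widehat P)x=P(I-\widehat P)x-(I-P)\widehat Px$ are orthogonal, so
$$\|(P-\widehat P)x\|_2^2\le\epsilon^2\big(\|(I-\widehat P)x\|_2^2+\|\widehat Px\|_2^2\big)=\epsilon^2\|x\|_2^2 .$$
Thus $\|(P-\widehat P)A\|_p\le\epsilon\|A\|_p$, which gives the first claim. The second follows from $\|\widehat Zx\|_2\ge\|x\|_2/2$. ∎

**Theorem A.2 ([3, Theorem 2]).** *For every projector $P$ and every $F\in\mathbb R^{m\times n}$,*
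$$\Big|\,\|(I-P)(A+F)\|_p-\|(I-P)A\|_p\,\Big|\le\|F\|_p .$$

*Proof.* The left side is at most $\|(I-P)F\|_p\le\|F\|_p$. ∎

**Theorem A.3 ([3, Theorem 6]).** *Let $A_k=U_k\Sigma_kV_k^T$ have rank $k$, and let $P$ be a projector of rank at least $k$. Let $\Theta$ be the diagonal matrix of the $k$ principal angles between $\operatorname{range}(U_k)$ and $\operatorname{range}(P)$. Then*
$$\sigma_k(A)\,\|\sin\Theta\|_p\le\|(I-P)A\|_p\le\sigma_1(A)\,\|\sin\Theta\|_p+\|A-A_k\|_p .$$

*Proof.* By the definition of principal angles, $U_k^TPU_k$ has eigenvalues $\cos^2\theta_i$. Hence $T\equiv(I-P)U_k$ satisfies $\|T\|_p=\|\sin\Theta\|_p$. The lower bound follows from $T=(I-P)AV_k\Sigma_k^{-1}$, and the upper bound from $(I-P)A=T\Sigma_kV_k^T+(I-P)(A-A_k)$. ∎
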